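# Two Examples Separate Total Mealy Machines Exponentially From Deterministic Two-Way Transducers With a Fixed Number of Nested Pebbles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of the smallest program consistent with input/output examples depends on the class of programs. Hamza and Kunčak use total functional non-deterministic Mealy machines (f-NDMMs), which have exactly one accepting run on every input. We compare them with deterministic two-way transducers that have $p$ nested pebbles, each of which can be lifted only where it lies.

We prove that, for all $p$ and $k$, there are two examples over $\{0,1\}$ that are consistent with a total f-NDMM of size at most $c^{p+1}k$, where $c$ is an absolute constant, but with no such transducer of size at most $2^k$. No deterministic $p$-pebble automaton of that size even distinguishes the two inputs. The length of the examples is unrestricted.

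For every fixed $p$, this shows that determinizing a total f-NDMM with $n$ states costs $2^{\Theta(n)}$ states in the worst case. The lower bound also holds for recognizing binary languages that have small unambiguous automata both for themselves and for their complements.

## 1 Introduction

Input/output examples rarely determine a string function, so a synthesizer has to rank the candidates. Hamza and Kunčak [9] rank total f-NDMMs by their number of states. They name two-way transducers and streaming string transducers as the next classes to consider.

These deterministic models can express every total f-NDMM. For a synthesizer that ranks by size, however, it also matters whether a small solution *stays small* in the new class. There is reason to hope that it does. A total f-NDMM has exactly one accepting run on each input, so a deterministic machine only has to locate that run. The recent exponential lower bound for two-way determinization [13] does not settle the question, because it depends on ambiguous automata.

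**Lower bound.** We show that small solutions do not stay small. There are two examples that a total f-NDMM explains with $n$ states, and that a deterministic two-way transducer can explain only with $2^{\Omega(n)}$ states. This remains true when the transducer has any fixed number of nested pebbles, which is the machine model of the polyregular functions [2, 12]. The gap stays superpolynomial for up to $\varepsilon\log n$ pebbles, where $\varepsilon>0$ is a constant.

**Method.** As in [13], we represent the behavior of a two-way machine on a word by a matching between ports. We design a small stack machine in which many local operations interact in a dense pattern. Matchings cannot reproduce this pattern cheaply, because some strongly interacting groups of operations must use almost disjoint sets of ports. As a result, a constant number of additional Mealy states halves the distance between the matchings of two words with different meanings. Eventually the matchings coincide.

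We then use the resulting pair of words to hide the operations of another copy of the construction. Each copy defeats one more pebble.

**Contributions.** This paper contains:

- a halving argument for matchings that needs no ambiguity (Section 5),
- a construction of one pair of words that confuses all small pebble automata at once (Section 6),
- a small total f-NDMM over binary alphabets that tells these words apart (Section 7),
- consequences for streaming transducers, unambiguous automata and word separation (Section 8).

Two routine proofs appear in the Appendix.

## 2 Notation

We write $[n]$ for $\{1,\dots,n\}$. For words $u\in\Sigma^*$ and $v\in\Gamma^*$ of equal length, $u*v$ is the word over $\Sigma\times\Gamma$ that pairs their letters. The *size* $|A|$ of a machine is its number of states. An automaton is *unambiguous* if no word has two accepting runs.

When words denote functions, concatenation applies them from left to right. We often use the fact that every element of a finite semigroup has an idempotent power.

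## 3 Mealy Machines and Pebble Transducers

A *total f-NDMM* [9] is a DFA $A$ over $\Sigma\times\Gamma$ such that, for each $u\in\Sigma^*$, exactly one word $u*v$ is accepted. We write $A(u)=v$.

A *$p$-pebble automaton* is a deterministic machine with a two-way head on an input enclosed in endmarkers. It is at *stage* $i$ when pebbles $1,\dots,i$ lie on the tape, and it starts at stage $0$ on the left endmarker. Each step depends on the state, the stage, the scanned symbol and the pebbles on the scanned cell. A step changes the state and does one of the following:

- moves the head left or right, or leaves it in place,
- drops pebble $i+1$ on the scanned cell, if $i<p$,
- lifts pebble $i$, if it lies on the scanned cell,
- halts, accepting or rejecting.

Infinite computations reject. A *$p$-pebble transducer* also prints a word at each step, and its output is the text printed by an accepting computation. For $p=0$ these are the usual deterministic two-way machines.

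A machine is *consistent* with a set $E$ of examples if it maps $u$ to $v$ for every $u*v\in E$. We compare two synthesis problems. The first is the one studied in [9].

**Problem 1.** Find the least size $\mathrm{mealy}(E)$ of a total f-NDMM consistent with $E$.

**Problem 2.** Find the least size $\mathrm{peb}_p(E)$ of a $p$-pebble transducer consistent with $E$.

**Theorem 1.** *There is a constant $c$ with the following property. For all $p\ge0$ and $k\ge1$, there are a total f-NDMM $A$ with $\Sigma=\Gamma=\{0,1\}$ and $|A|\le c^{p+1}k$, and words $u_0,u_1$, such that:*

1. *$A(u_0)$ ends with $0$ and $A(u_1)$ ends with $1$;*
2. *every $p$-pebble automaton with at most $2^{k+1}$ states accepts both of $u_0,u_1$ or neither.*

*Consequently, $E=\{u_0*A(u_0),\ u_1*A(u_1)\}$ satisfies $\mathrm{mealy}(E)\le c^{p+1}k$ and $\mathrm{peb}_p(E)>2^k$.*

The last sentence follows from the two items. A consistent transducer with $s$ states gives an automaton with $2s$ states that remembers the last printed bit, and this automaton separates $u_0$ from $u_1$.

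### 3.1 Summary of the Results

Table 1 lists the sizes forced by two examples with $\mathrm{mealy}(E)\le n$. Section 8 derives them from Theorem 1.

| Deterministic target | Worst-case size |
|---|---|
| Two-way transducer | $2^{\Theta(n)}$ |
| $p$-pebble transducer, $p$ fixed | $2^{\Theta(n)}$ |
| $p$-pebble transducer, $p\le\varepsilon\log n$ | $2^{\Omega(\sqrt n)}$ |
| Copyless streaming string transducer (states plus registers) | $2^{\Omega(n)}$ |

*Table 1: Summary of the size bounds.*

## 4 Preliminaries for the Lower Bound

### 4.1 Diagrams

A *diagram* is a perfect matching on a numbered set of left ports and a numbered set of right ports. The product $fg$ identifies the right ports of $f$ with the left ports of $g$. It then contracts paths to edges and discards closed cycles. The diagrams with $m$ ports on each side form the Brauer monoid $\mathcal D_m$, with identity $1$.

The *rank* $\operatorname{rk}f$ is the number of edges that join the two sides. The *distance* $d(f,g)$ is the number of edges of $f$ that are not in $g$. For $f\in\mathcal D_m$, the *support* $\operatorname{supp}f$ is the set of indices $j$ such that left port $j$ is not matched with right port $j$.

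Thus $|\operatorname{supp}f|=d(1,f)$ and $\operatorname{rk}f\ge m-|\operatorname{supp}f|$. The support of a product lies in the union of the supports. The rank of a product is at most the rank of each factor. An element of $\mathcal D_m$ of rank $m$ is a permutation.

The next lemma is proved in Appendix A. Items 3 and 4 are versions of facts from [13].

**Lemma 1.**

1. *$d(\alpha f\beta,\alpha g\beta)\le d(f,g)$ whenever the products are defined.*
2. *$d(fg,gf)\le3\,|\operatorname{supp}f\cap\operatorname{supp}g|$ for $f,g\in\mathcal D_m$.*
3. *Every idempotent $e$ factors as $e=\alpha\beta$, where $\beta\alpha$ is the identity of $\mathcal D_{\operatorname{rk}e}$.*
4. *If $e$ and $f$ are idempotent and $f=efe$, then $d(e,f)\le2(\operatorname{rk}e-\operatorname{rk}f)$.*

The following lemma turns a pair of nearby diagrams into a single diagram with small support.

**Lemma 2.** *Let a semigroup $W$ act on a set, and let $D:W\to\mathcal D_m$ be a morphism. Let $Z$ be a subset that some element of $W$ fixes pointwise. There are a subsemigroup $W'$, a number $m'$ and a morphism $\bar D:W'\to\mathcal D_{m'}$ such that:*

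1. *$d(D(w),D(w'))\le d(\bar D(w),\bar D(w'))$ for all $w,w'\in W'$;*
2. *if $w_0\in W$ fixes $Z$ pointwise and $w_1\in W$ maps $Z$ into $Z$, then some $w\in W'$ agrees with $w_1$ on $Z$ and has $|\operatorname{supp}\bar D(w)|\le d(D(w_0),D(w_1))$.*

*Proof.* Among the elements that fix $Z$ pointwise, choose $\iota$ such that $D(\iota)$ has least rank $m'$. After taking a power, we may assume that $D(\iota)$ is idempotent. Write $D(\iota)=\alpha\beta$ as in Lemma 1.

Put $W'=\iota W\iota$ and $\bar D(w)=\beta D(w)\alpha$. On $W'$, this map is a morphism and $D(w)=\alpha\bar D(w)\beta$. This gives item 1.

For item 2, note that $\iota w_0\iota$ fixes $Z$ pointwise. By minimality, $\bar D(\iota w_0\iota)=\beta D(w_0)\alpha$ has rank $m'$, so it is a permutation $g$ of some order $N$. Take $w=(\iota w_0\iota)^{N-1}\iota w_1\iota$. Then
$$\bar D(w)=g^{N-1}\beta D(w_1)\alpha,\qquad 1=g^{N-1}\beta D(w_0)\alpha,$$
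and Lemma 1(1) gives the bound. ∎

### 4.2 From Pebble Automata to Diagrams

Fix $p$ and $s$. We treat together the finitely many $p$-pebble automata over $\{0,1\}$ with state set $[s]$. Each gets an extra state $\mathsf{acc}$, which it enters instead of accepting and in which it moves right forever.

A *stage-$i$ word* is a word of tape symbols whose cells are decorated with subsets of the pebbles $1,\dots,i$. The *outcome* of a computation that starts at stage $i$ is the state reached on lifting pebble $i$, or $\mathsf{acc}$ if that state is entered first. If neither happens, the outcome is undefined.

For $i=p,\dots,0$, we construct a morphism $\eta_i$ from stage-$i$ words onto a finite monoid, with the following property.

> $(\star)$ For each automaton, the outcome of a computation that starts at stage $i$ on the cell $a$ of a word $uav$ depends only on the starting state, on $a$, and on $\eta_i(u)$ and $\eta_i(v)$.

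Let $\eta_{p+1}$ be the trivial morphism, and suppose that $\eta_{i+1}$ has been constructed. A *context* is a pair $(\ell,r)$ of values of $\eta_{i+1}$. The factor $w$ of $uwv$ has context $(\eta_{i+1}(u),\eta_{i+1}(v))$.

At stage $i$, regard everything from dropping pebble $i+1$ until the outcome as a single stationary step. By $(\star)$ for $i+1$, this step depends only on the state, the cell and its context. For $i=p$ there are no such steps.

Hence, for each automaton and each context, a word $w$ has a well-defined *table*. For each side and state of entry, the table records one of three things: the side and state of the first exit from $w$, the state reached on lifting pebble $i$ before any exit, or that neither happens.

Let $\eta_i(w)$ consist of $\eta_{i+1}(w)$ and the tables of $w$ for all automata and all contexts. The table of $uv$ in context $(\ell,r)$ is determined by the table of $u$ in context $(\ell,\eta_{i+1}(v)r)$ and the table of $v$ in context $(\ell\eta_{i+1}(u),r)$. So $\eta_i$ is a morphism with finite image. It satisfies $(\star)$, because the tables of $u$ and $v$ describe every excursion away from the cell $a$.

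In particular, if $\eta_0(u)=\eta_0(u')$, then each of our automata accepts both of $u,u'$ or neither.

**Lemma 3.** *Let $m=4(s+1)$, and fix a stage $i$. For each automaton $P$, context $(\ell,r)$ and undecorated word $w\in\{0,1\}^*$, there is a diagram $\Delta_P^{\ell,r}(w)\in\mathcal D_m$ that determines the corresponding table of $w$. These diagrams satisfy*
$$\Delta_P^{\ell,r}(uv)=\Delta_P^{\ell,\ \eta_{i+1}(v)r}(u)\ \cdot\ \Delta_P^{\ell\eta_{i+1}(u),\ r}(v).\tag{1}$$

*Proof.* An *event* at a cell boundary is a state together with a direction of crossing. Since $w$ carries no pebble, the table of each cell is a partial function from entering events to leaving events.

Partition the events on the two boundaries of a cell into classes. Each leaving event forms a class with its preimages, and each entering event without an image forms a class alone. Order each class cyclically, by a fixed rule.

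Give each event an eastbound and a westbound port, so that one port leads into the cell and the other leads out. The diagram of the cell joins the inbound port of each event to the outbound port of the next event in its class. Let $\Delta_P^{\ell,r}(w)$ be the product of the cell diagrams, each taken in its own context. Then (1) holds.

The product joins inbound ports to outbound ports. It therefore defines a permutation of the events on the two outer boundaries of $w$. We show that this permutation determines the table.

Form a graph with a node for each class of each cell and a leaf for each outer event. Each event is an edge, directed as the crossing. Every node has out-degree at most one.

Let $\omega$ be an event that leaves $w$. Its leaf has out-degree zero, so its connected component has fewer edges than nodes. The component is therefore a tree, and all its nodes lead to that leaf. Its other outer events are exactly those that the table of $w$ maps to $\omega$.

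The paths of the diagram follow the walk that enters a node by one edge and leaves by the next edge in the cyclic order. On a tree, this walk is a single closed tour. So $\omega$ and its preimages form exactly one cycle of the permutation. ∎

### 4.3 Spaces and Programs

We now describe the computations that our f-NDMM will evaluate.

**Definition 1.** A *space* is a finite non-empty set $X$ with a finite family of subsets, called *tests*, such that $X$ is a disjoint union of tests. Let $\|X\|$ be the number of tests. A map between spaces is *admissible* if the preimage of every test is a disjoint, possibly empty, union of tests.

The tests of the sum $X+Y$ are those of $X$ and those of $Y$. The tests of the product $X\times Y$ are the sets $\theta\times Y$ and $X\times\theta'$, for tests $\theta$ of $X$ and $\theta'$ of $Y$. In both cases the numbers of tests add.

Constants, injections into sums and projections from products are admissible. Admissible maps are closed under composition, under case distinction on a sum, and under pairing into a product. All maps below are built by these rules.

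Fix the constants
$$R=480,\qquad q=R^2,\qquad T=2\cdot4^R,\qquad L=\{\pm1,\dots,\pm T\}.$$
Given a space $X$, let $S$ be the sum of $|L|$ copies of $X$, and put
$$B=S^q,\qquad\Lambda=S+B,\qquad\Lambda^+=\Lambda+B\times\Lambda.$$

An element $(a,x)$ of $S$ is a *scalar*, with *label* $a\in L$ and *payload* $x\in X$. An element of $B$ is a *tuple*. We write $a\otimes x=(a,x)$ for $a\in L$, and $y\otimes x=((y_1,x),\dots,(y_q,x))$ for $y\in L^q$. We fix an arbitrary tuple $b_*$.

A *renaming* of $\Lambda$ applies a function $L\to L$ to the labels of scalars and fixes the tuples. The map $\mathsf{read}_j$ sends a tuple $b$ to its component $b_j$ and fixes the scalars. For $f:\Lambda\to\Lambda$, the map $f^+:\Lambda^+\to\Lambda^+$ fixes the summand $\Lambda$ and sends $(b,\lambda)$ to $(b,f(\lambda))$.

We use the following *calls* $\gamma:\Lambda\to\Lambda^+$ and *returns* $\rho:\Lambda^+\to\Lambda$. A call *parks* an element by sending it to the summand $\Lambda$. Every return is the identity on that summand.

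- $\gamma_*(\lambda)=(b_*,\lambda)$ and $\rho_*(b,\lambda)=\lambda$.
- For each renaming and each $\mathsf{read}_j$, there is a call that applies this map and parks the result.
- For $a\in L$, the call $\gamma_a$ sends $(a,x)$ to $(b_*,(1,x))$ and parks everything else.
- For $a\in L$ and $o\in L\cup L^q$, the return $\rho_{a,o}$ sends $(b,\lambda)$ to $o\otimes x$ if $\lambda=(2,x)$. It gives $(a,x)$ if $\lambda$ is any other scalar with payload $x$, and $\lambda$ if $\lambda$ is a tuple.
- For $j\in[q]$, the call $\gamma^j$ sends a tuple $b$ to $(b,b_j)$ and parks the scalars. The return $\rho^j$ sends $(b,\lambda)$ to $b$ with component $j$ replaced by $\mathsf{read}_1(\lambda)$.

The length of this list does not depend on $X$.

Let $X_0=\{\bullet\}$, with a single test. Let $B_i,\Lambda_i,\Lambda_i^+$ be the spaces built from $X_i$, and put $X_{i+1}=\Lambda_i^+$. For each $0\le i\le p$, the *program alphabet* has two brackets $[_i$ and $]_i$, and a letter for each of the following maps:

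- $\mathsf{inj}_i:\Lambda_i\to X_{i+1}$, which parks its argument;
- $\mathsf{prj}_i=\rho_*:X_{i+1}\to\Lambda_i$;
- $\mathsf{in}_i:X_{i+1}\to\Lambda_{i+1}$, which sends $x$ to $(1,x)$;
- $\mathsf{out}_{i,f}:\Lambda_{i+1}\to X_{i+1}$, which sends $(2,x)$ to $f(x)$, other scalars to their payload, and tuples to a constant.

Here $f$ ranges over the maps $\gamma\circ\mathsf{prj}_i$ and $\mathsf{inj}_i\circ\rho$, for the calls and returns on $\Lambda_i$. One further letter denotes a renaming of $\Lambda_{p+1}$ with $1\mapsto2$. In total there are $O(p+1)$ letters.

A *program* $w$ is a word with a meaning $\llbracket w\rrbracket$, defined inductively:

- The empty word denotes an identity, and a letter other than a bracket denotes its map.
- Programs of matching types can be concatenated.
- If $w$ has type $\Lambda_i\to\Lambda_i$, then $[_i\,w\,]_i$ is a program denoting $\llbracket w\rrbracket^+$.

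The *depth* of a program is the nesting depth of its brackets.

Section 7 fixes a morphism $\mathrm{enc}$ that encodes the program alphabet in binary. Sections 5 and 6 hold for any such morphism. We write $\eta_i(w)$ and $\Delta_P^{\ell,r}(w)$ for the values at $\mathrm{enc}(w)$.

**Definition 2.** A *switch on $\Lambda_i$* is a pair of programs $(w_0,w_1)$ of type $\Lambda_i\to\Lambda_i$ such that, for all $x\in X_i$,
$$\llbracket w_0\rrbracket(1,x)=(1,x),\qquad\llbracket w_1\rrbracket(1,x)=(2,x).$$
The switch is *hidden* if $\eta_i(w_0)=\eta_i(w_1)$.

## 5 Lower Bound for One Stage

Fix $0\le i\le p$, and assume that $\Lambda_{i+1}$ has a hidden switch whose programs have depth at most $\delta$. Our goal is a hidden switch on $\Lambda_i$. We write $\eta=\eta_{i+1}$, $\Lambda=\Lambda_i$ and $X=X_i$.

### 5.1 Making the Remaining Pebbles Useless

Let $(z_0,z_1)$ be the given hidden switch. Let $f_1,\dots,f_N$ be the maps that index the letters $\mathsf{out}_{i,f}$. For bits $\sigma_1,\dots,\sigma_N$, consider the program
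$$\mathsf{in}_i\,z_{\sigma_1}\,\mathsf{out}_{i,f_1}\ \cdots\ \mathsf{in}_i\,z_{\sigma_N}\,\mathsf{out}_{i,f_N}.$$
Its $\eta$-value does not depend on the bits. If only $\sigma_n$ equals $1$, it denotes $f_n$.

By prepending $\mathsf{inj}_i$ or appending $\mathsf{prj}_i$, we obtain a program $\hat\gamma$ for every call and a program $\hat\rho$ for every return. All the $\hat\gamma$ have the same $\eta$-value, and so do all the $\hat\rho$.

We now define semigroups $W_h$ of programs of type $\Lambda\to\Lambda$. All elements of $W_h$ will have the same idempotent $\eta$-value $e_h$, and a distinguished element $\iota_h$ will denote the identity. The semigroup $W_0$ contains only the empty word.

For a call $\gamma$, a return $\rho$ and $w\in W_h$, the programs
$$\hat\gamma\ [_i\ \iota_h\,w\,\iota_h\ ]_i\ \hat\rho$$
all have the same $\eta$-value. Choose $N_h\ge1$ such that the $N_h$-th power of this value is idempotent. The *block* $\langle\gamma,w,\rho\rangle$ is the displayed program, followed by $N_h-1$ copies of the one for $\gamma_*,\iota_h,\rho_*$. It denotes $\rho\circ\llbracket w\rrbracket^+\circ\gamma$.

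Let $W_{h+1}$ consist of the non-empty products of blocks, and let $\iota_{h+1}=\langle\gamma_*,\iota_h,\rho_*\rangle$. Programs in $W_h$ have depth at most $\delta+h$. For $h\ge1$, every renaming and every $\mathsf{read}_j$ is denoted by a program in $W_h$.

A *view* of $W_h$ is a map
$$D(w)=\Delta_P^{\ell e_h,\ e_hr}(w),$$
for some automaton $P$ and context $(\ell,r)$ at stage $i$. There are finitely many views. By (1), each is a morphism $W_h\to\mathcal D_m$. The *cost* of a pair $(w,w')$ in the view $D$ is $d(D(w),D(w'))$.

**Lemma 4.** *For every view $D$ of $W_{h+1}$, there is a view $D'$ of $W_h$ with the following property. For all $\gamma$, $\rho$ and $w,w'\in W_h$, the cost of $(\langle\gamma,w,\rho\rangle,\langle\gamma,w',\rho\rangle)$ in $D$ is at most the cost of $(w,w')$ in $D'$.*

*Proof.* Write the block as $uwv$, and use (1) to split its diagram into three factors. The outer factors do not depend on $w$, because $\eta(w)=e_h$.

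The values $\eta(u)$ and $\eta(v)$ do not depend on $\gamma$ or $\rho$. Moreover, $u$ ends with $\iota_h$ and $v$ begins with $\iota_h$. So the middle factor is $D'(w)$ for a view $D'$ that depends only on $D$. Now apply Lemma 1(1). ∎

### 5.2 Finding Operations With a Small Overlap

In the next lemma, $N_{a,y}$ will be the support of an operation that creates a tuple with labels $y$. The set $M_{j,v}$ will be the support of an operation that changes label $v$ in component $j$. The two operations interact whenever $y_j=v$.

**Lemma 5.** *Let $M_{j,v}$, for $j\in[q]$ and $v\in[T]$, and $N_{a,y}$, for $a\in[T]$ and $y\in[T]^q$, be sets of size at most $\tau$. There are $t\ge2$, an index $j$ and pairs $(a_1,y^1),\dots,(a_t,y^t)$ such that the $a_n$ are distinct, the values $v_n=y^n_j$ are distinct, and*
$$\Bigl|\ \bigcup_{n\le t}M_{j,v_n}\ \cap\ \bigcup_{n\le t}N_{a_n,y^n}\Bigr|\ \le\ \frac{t\tau}{48}.$$

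*Proof.* For a given $t$, choose $j$ and the $t$ pairs independently and uniformly. Let $O_t$ be the resulting intersection.

Fix an element $z$. Let $\mu$ and $\nu$ be the fractions of the sets $M_{j,v}$ and $N_{a,y}$, respectively, that contain $z$. Put $g_z=\sqrt{\mu\nu}$. Since $g_z\le(\mu+\nu)/2$, we have $\sum_zg_z\le\tau$.

For $n\ne n'$, the probability that $z\in M_{j,v_n}\cap N_{a_{n'},y^{n'}}$ is $g_z^2$.

For $n=n'$, let $F(y)$ be the fraction of indices $j$ with $z\in M_{j,y_j}$. The coordinates of $y$ are independent, so $F$ has mean $\mu$ and variance at most $\mu/q$. By the Cauchy–Schwarz inequality, the probability in this case is
$$\mathbb E\bigl[\mathbf 1_{z\in N_{a,y}}\,F(y)\bigr]\le\mu\nu+\sqrt{\nu\mu/q}=g_z^2+g_z/R.$$
A union bound over $n$ and $n'$ now gives
$$\frac{\Pr[z\in O_t]}{t}\le\min\Bigl(\frac1t,\ tg_z^2\Bigr)+\frac{g_z}{R}.$$

Sum this over $t=2,4,\dots,2^R$. The minima with $tg_z\le1$ add up to at most $2g_z$, and so do the other minima. The whole sum is thus at most $5g_z$. Summing over $z$, we find a value of $t$ with $\mathbb E|O_t|\le5t\tau/R$.

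The probability of a repetition among the $a_n$ or among the $v_n$ is at most $t^2/T\le1/2$. Hence some choice without repetitions has $|O_t|\le10t\tau/R=t\tau/48$. ∎

### 5.3 Halving the Cost of a Switch

**Lemma 6.** *Suppose that for every view of $W_h$, some switch in $W_h$ has cost at most $\tau$. Then for every view of $W_{h+2}$, some switch in $W_{h+2}$ has cost at most $\tau/2$.*

*Proof.* Fix a view $D$ of $W_{h+2}$. We first implement many operations with support of size at most $\tau$. We then combine them to act on $t$ labels at a cost well below $t\tau$. Finally, we divide this cost among the labels.

*Small operations.* Apply Lemma 4 twice to obtain a view of $W_h$. Let $(w_0,w_1)$ be a switch of cost at most $\tau$ in that view. For $\sigma\in\{0,1\}$, consider the programs
$$\bigl\langle\gamma_*,\langle\gamma_a,w_\sigma,\rho_{a,y}\rangle,\rho_*\bigr\rangle\qquad\text{and}\qquad\bigl\langle\gamma^j,\langle\gamma_v,w_\sigma,\rho_{v,-v}\rangle,\rho^j\bigr\rangle.$$
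As $\sigma$ varies, each of them gives a pair of cost at most $\tau$ in $D$.

For $\sigma=0$, both denote the identity on $\Lambda$. For $\sigma=1$, the first sends $(a,x)$ to $y\otimes x$. The second replaces label $v$ by $-v$ in component $j$ of a tuple. Neither changes anything else.

Apply Lemma 2 with $Z=\Lambda$. We obtain a morphism $\bar D$ and programs $\mathsf{enter}_{a,y}$ and $\mathsf{mark}_{j,v}$ with these two meanings. Their supports $N_{a,y}$ and $M_{j,v}$ under $\bar D$ have size at most $\tau$.

*Acting on many labels.* Take $t,j,a_n,y^n,v_n$ from Lemma 5. Let $\mathsf E$ be the product of the $t$ programs $\mathsf{enter}_{a_n,y^n}$, and let $\mathsf M$ be the product of the $t$ programs $\mathsf{mark}_{j,v_n}$. By Lemmas 1(2) and 2(1), the pair $(\mathsf{ME},\mathsf{EM})$ has cost at most $t\tau/16$ in $D$.

Both programs send $(a_n,x)$ to a tuple. Component $j$ of that tuple is $(v_n,x)$ for $\mathsf{ME}$ and $(-v_n,x)$ for $\mathsf{EM}$.

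Let $I=\{a_1,\dots,a_t\}$, and let $\varphi:I\to I$ be arbitrary. Follow both programs by $\mathsf{read}_j$ and by a renaming with $v_n\mapsto a_n$ and $-v_n\mapsto\varphi(a_n)$. The cost of the pair remains at most $t\tau/16$. On the scalars with labels in $I$, its first member is the identity and its second member applies $\varphi$ to the label.

*Dividing the cost.* Apply Lemma 2 to $D$ again, now with $Z$ the set of scalars with labels in $I$. Call the resulting morphism $\tilde D$. Two choices of $\varphi$ give:

- a program $\mathsf{sh}$ that shifts $a_1,\dots,a_t$ cyclically, sending $a_n$ to $a_{n+1}$;
- a program $\mathsf{mg}$ that sends $a_1$ to $a_2$ and fixes the other labels of $I$.

Under $\tilde D$, all products of these two programs have their support in one set of size at most $t\tau/8$. Their ranks therefore differ by at most $t\tau/8$.

For $n<t$, the product $\mathsf{mg}_n=\mathsf{sh}^{t-n+1}\,\mathsf{mg}\,\mathsf{sh}^{n-1}$ sends $a_n$ to $a_{n+1}$ and fixes the other labels of $I$. Let $c_1$ be a power of $\mathsf{sh}^t$, and let $c_{n+1}$ be a power of $c_n\,\mathsf{mg}_n\,c_n$. Choose the powers so that every $\tilde D(c_n)$ is idempotent. By induction, $c_n$ sends $(a_{n'},x)$ to $(a_{\max(n,n')},x)$.

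The ranks of $\tilde D(c_1),\dots,\tilde D(c_t)$ do not increase. So for some $n<t$, the rank drops from $c_n$ to $c_{n+1}$ by at most
$$\frac{t\tau}{8(t-1)}\le\frac\tau4.$$
We have $\tilde D(c_{n+1})=\tilde D(c_n)\tilde D(c_{n+1})\tilde D(c_n)$. By Lemmas 1(4) and 2(1), the pair $(c_n,c_{n+1})$ has cost at most $\tau/2$ in $D$.

The program $c_n$ fixes $(a_n,x)$, whereas $c_{n+1}$ sends it to $(a_{n+1},x)$. Precede both by a renaming with $1\mapsto a_n$. Follow both by a renaming with $a_n\mapsto1$ and $a_{n+1}\mapsto2$. The result is a switch of cost at most $\tau/2$. ∎

## 6 Lower Bound for All Stages and All Automata

Lemma 6 produces a different switch for each view. We now combine these switches into one, with no increase in depth beyond a single level.

**Lemma 7.** *Suppose that $m=4(s+1)<2^K$. For each $0\le i\le p+1$, there is a hidden switch on $\Lambda_i$ whose programs have depth at most $(p+1-i)(2K+2)$.*

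*Proof.* We use downward induction on $i$. For $i=p+1$, the morphism $\eta_{p+1}$ is trivial, so we can take the empty program and the renaming letter. For $i\le p$, the induction hypothesis allows us to use Section 5.

In every view of $W_1$, the program $\iota_1$ and a renaming form a switch of cost at most $m$. By Lemma 6, every view of $W_{2K+1}$ has a switch of cost at most $m/2^K<1$, that is, of cost $0$.

Put $h=2K+2$, and let $Z$ be the set of scalars with labels in $[5]$. Fix a view $D$ of $W_h$. Lemma 4 gives a switch $(w_0,w_1)$ in $W_{h-1}$ such that all the pairs
$$\bigl(\langle\gamma_a,w_0,\rho_{a,a'}\rangle,\ \langle\gamma_a,w_1,\rho_{a,a'}\rangle\bigr)$$
have cost $0$ in $D$. The first member of such a pair denotes the identity, and the second moves label $a$ to $a'$.

Concatenate the pairs for the moves $3\to-1$, $2\to3$, $1\to2$ and $-1\to1$. This gives programs $v_D$ and $v'_D$ with $D(v_D)=D(v'_D)$. On $Z$, the first is the identity and the second is a $3$-cycle of the labels.

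Now consider all programs in $W_h$ that act on $Z$ by an even permutation of the labels and preserve the payloads. Map each of them to its permutation together with its diagrams in all views. The image is a finite semigroup $Y$.

Let $e$ be an idempotent in the minimal ideal of $Y$. Then $G=eYe$ is a group, as in any finite semigroup. The renamings show that $G$ projects onto the alternating group $\mathrm{Alt}(5)$.

For a view $D$, let $G_D$ be the kernel of the projection of $G$ to the coordinate $D$. It contains $(e\,v_D\,e)^{-1}(e\,v'_D\,e)$, where programs stand for their images in $Y$. So the image of $G_D$ in $\mathrm{Alt}(5)$ is a non-trivial normal subgroup. As $\mathrm{Alt}(5)$ is simple, this image is the whole group.

If two normal subgroups of $G$ project onto $\mathrm{Alt}(5)$, then so does their intersection. Indeed, the intersection contains their commutators, and $\mathrm{Alt}(5)$ is generated by its commutators. Hence $\bigcap_DG_D$ contains an element whose permutation sends $1$ to $2$.

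Choose programs $v$ and $v'$ that represent $e$ and this element. They form a switch, and $D(v)=D(v')$ in every view. For every automaton $P$ and context $(\ell,r)$, equation (1) gives
$$\Delta_P^{\ell,r}(\iota_hv\iota_h)=\Delta_P^{\ell,\,e_hr}(\iota_h)\ \Delta_P^{\ell e_h,\,e_hr}(v)\ \Delta_P^{\ell e_h,\,r}(\iota_h).$$
The right side is unchanged when $v'$ replaces $v$.

By Lemma 3, the programs $\iota_hv\iota_h$ and $\iota_hv'\iota_h$ have the same tables. They also have the same $\eta_{i+1}$-value $e_h$. So they form a hidden switch. They belong to $W_{2K+2}$, which gives the bound on the depth. ∎

## 7 Evaluating Programs With a Small Total f-NDMM

The states of our machine are tests on a stack. Different runs follow different tests, so no run has to remember the whole stack.

Let $V$ be the sum of $\Lambda_0,\dots,\Lambda_{p+1}$ and $X_1,\dots,X_{p+1}$. Since $\|X_{i+1}\|=(3q+2)\,|L|\,\|X_i\|$, we have $\|V\|=2^{O(p+1)}$. Each scalar $(a,\bullet)$ of $\Lambda_0$ lies in exactly one test of $V$, namely its singleton. Put $\bot=(1,\bullet)$.

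**Lemma 8.** *For every $H\ge1$, there are a word $z$ and a total f-NDMM that reads the program alphabet and has $O(H\|V\|)$ states. Its output alphabet has $O(\|V\|)$ letters, each of which names a test of $V$, and does not depend on $H$.*

*They have the following property. Let $w:\Lambda_0\to\Lambda_0$ be a program of depth at most $H$ with $\llbracket w\rrbracket(\bot)=(a,\bullet)$. Then the last output letter on input $zw$ names the test $\{(a,\bullet)\}$.*

*Proof.* We define an action of the letters on stacks, check that it is admissible, and turn it into a machine.

*The action.* For each summand of $V$ or of a $\Lambda_i$, there is an admissible retraction from $V$ onto it, which is constant outside that summand. Using these retractions, we regard each letter other than a bracket as an admissible map $V\to V$.

Likewise, the inclusion of $X_{i+1}=\Lambda_i+B_i\times\Lambda_i$ in $V+V\times V$ extends to an admissible map $\mathsf{open}_i:V\to V+V\times V$. The retractions onto $\Lambda_i$ and $B_i$ give an admissible map $\mathsf{close}_i:V+V\times V\to V$ that undoes $\mathsf{open}_i$ on $X_{i+1}$.

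A *stack* is a sequence $(v_0,\dots,v_j)$ over $V$ with $0\le j\le H$. It is *full* if $j=H$. The letters act as follows.

- A letter other than a bracket is applied to $v_H$ if the stack is full, and otherwise does nothing.
- The letter $[_i$ first replaces $v_H$, if present, by the one or two entries $\mathsf{open}_i(v_H)$. It then deletes the first entry, unless that is the only entry.
- The letter $]_i$ first prepends $\bot$. If there are now entries at positions $H$ or beyond, it replaces these one or two entries by their image under $\mathsf{close}_i$.

Consider a program $w$ of depth $\delta\le H$ and a stack with more than $\delta$ entries. We claim that $w$ preserves the number of entries. Apart from the first $\delta$ entries, it changes only $v_H$. If $v_H$ is present and has the right type, it becomes $\llbracket w\rrbracket(v_H)$.

The claim follows by induction on programs. For $[_i\,w\,]_i$ there are three cases.

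- A stack that is not full is shifted left and, after $w$, shifted back.
- If $v_H$ is a parked value, the opening bracket leaves a stack that is not full. The closing bracket restores $v_H$.
- If $v_H=(b,\lambda)$, the opening bracket leaves a full stack that ends in $b,\lambda$. The closing bracket produces $(b,\llbracket w\rrbracket(\lambda))$.

Let $z$ consist of $H$ copies of $]_0$ followed by $\mathsf{prj}_0$. It turns the one-entry stack $(\bot)$ into a full stack that ends in $\bot$. So $zw$ leads to a full stack that ends in $\llbracket w\rrbracket(\bot)$.

*Admissibility.* For a position $j$ and a test $\theta$ of $V$, define two tests on sequences:

- $\mathsf{last}(j,\theta)$: the sequence ends at position $j$, and $v_j\in\theta$;
- $\mathsf{inner}(j,\theta)$: the sequence continues beyond position $j$, and $v_j\in\theta$.

We check the three kinds of steps used above.

Under an admissible replacement of the entries from position $H$ on, a test at a smaller position pulls back to itself. A test at position $H$ or $H+1$ pulls back to a disjoint union of tests at these positions.

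Under the deletion, a test pulls back to the same test one position later. The preimage of $\mathsf{last}(0,\theta)$ also includes the disjoint test $\mathsf{last}(0,\theta)$ itself.

Under prepending, a test at a positive position pulls back to the same test one position earlier. A test at position $0$ pulls back to the empty set or to the set of all stacks. The latter is a disjoint union of tests at position $0$.

Composing these steps, the preimage of a test under any letter is a disjoint union of tests whose positions differ from its own by at most one. Fix one such decomposition for every letter and every test.

*The machine.* The states are the tests on stacks, together with a rejecting sink. On input letter $a$, there is a transition from $\psi$ to $\psi'$ when $\psi$ occurs in the decomposition of the preimage of $\psi'$ under $a$.

This transition outputs the kind of $\psi'$, its position modulo $3$, and its test of $V$. The source state and this output determine $\psi'$. So the machine is deterministic on input/output pairs. All missing transitions go to the sink.

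The initial state is $\mathsf{last}(0,\{\bot\})$, which is the only test containing the stack $(\bot)$. Let $u$ be any input word, and let it turn $(\bot)$ into some stack. By induction on $u$, exactly one run on $u$ ends in each test containing that stack, and no run ends in any other test.

Fix a partition of $V$ into tests. The accepting states are all the $\mathsf{last}(j,\theta)$ with $\theta$ in this partition. They partition the set of stacks. So every input has exactly one accepting run, and the machine is a total f-NDMM. On input $zw$, this run ends in $\mathsf{last}(H,\{(a,\bullet)\})$. ∎

The last ingredient reduces the alphabets. It is proved in Appendix B.

**Lemma 9.** *Let $\Sigma$ and $\Gamma$ be alphabets, and let $\Gamma_1\subseteq\Gamma$. There is a morphism $\mathrm{enc}:\Sigma^*\to\{0,1\}^*$ with the following property. For every total f-NDMM $A'$ over $\Sigma\times\Gamma$, there is a total f-NDMM $A$ over binary alphabets with $O(|A'||\Sigma||\Gamma|)$ states such that, for all non-empty $u$, the word $A(\mathrm{enc}(u))$ ends with $1$ if $A'(u)$ ends in $\Gamma_1$, and with $0$ otherwise.*

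*Proof of Theorem 1.* Put $s=2^{k+1}$ and $K=k+4$, so that $4(s+1)<2^K$. Put $H=(p+1)(2K+2)$.

Apply Lemma 9 to the machine of Lemma 8, where $\Gamma_1$ consists of the letters that name $\{(2,\bullet)\}$. This fixes $\mathrm{enc}$ and gives a total f-NDMM $A$. Its size is $O((p+1)H\|V\|^2)$, which is at most $c^{p+1}k$ for a suitable constant $c$.

Lemma 7 gives a hidden switch $(w_0,w_1)$ on $\Lambda_0$ of depth at most $H$. Put $u_\sigma=\mathrm{enc}(zw_\sigma)$. By Lemmas 8 and 9, the word $A(u_\sigma)$ ends with $\sigma$. Since $\eta_0(u_0)=\eta_0(u_1)$, no $p$-pebble automaton with at most $s$ states separates the two words. ∎

## 8 Bounds for Other Variants

We use four results of Dartois, Fournier, Jecker and Lhote [5, Theorems 1–3 and 7]. They concern reversible two-way transducers, which are in particular deterministic.

- Reversible transducers with $s$ and $s'$ states have a reversible composition with $ss'$ states.
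- A co-deterministic one-way transducer with $s$ states has a reversible equivalent with $O(s^2)$ states.
- The same bound holds for a deterministic one-way transducer.
- A copyless streaming string transducer [1] with $s$ states and $r$ registers has a reversible equivalent with $O(rs^2)$ states.

**Theorem 2.** *The following hold over binary alphabets.*

1. *For fixed $p$, the largest value of $\mathrm{peb}_p(E)$ subject to $\mathrm{mealy}(E)\le n$ is $2^{\Theta(n)}$. Two examples suffice for the lower bound.*
2. *There is $\varepsilon>0$ such that, for all large $n$ and all $p\le\varepsilon\log n$, some set $E$ of two examples has $\mathrm{mealy}(E)\le n$ and $\mathrm{peb}_p(E)>2^{\lfloor\sqrt n\rfloor}$.*
3. *Some set $E$ of two examples has $\mathrm{mealy}(E)\le n$, while every consistent copyless streaming string transducer has $2^{\Omega(n)}$ states and registers in total.*
4. *For fixed $p$, there is a language such that both it and its complement have unambiguous one-way automata with at most $n$ states, while every $p$-pebble automaton for it has $2^{\Omega(n)}$ states. That many states are needed just to separate one particular word in the language from one particular word outside it.*

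*Proof.* The lower bound in item 1 is Theorem 1 with $k=\lfloor n/c^{p+1}\rfloor$.

For the upper bound, split a total f-NDMM with $n$ states into two passes. A co-deterministic pass with $O(2^n)$ states labels each position with the set of states from which the remaining input can be accepted. A deterministic pass with $O(n)$ states then follows, at each position, the unique transition into that set. The results above give a deterministic two-way transducer with $2^{O(n)}$ states.

For item 2, take $k=\lfloor\sqrt n\rfloor$, and choose $\varepsilon$ so that $c^{p+1}\le\sqrt n$ for large $n$. Item 3 follows from item 1 with $p=0$ and the conversion of streaming transducers.

For item 4, take the set of words $u$ such that $A(u)$ ends with $1$. Let the machine $A$ remember its last output bit, and then erase its outputs. Two choices of accepting states give unambiguous automata of size $2|A|$ for this language and for its complement. Theorem 1 supplies the two words. ∎

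## 9 Related Work

Hamza and Kunčak [9] introduced Problem 1 and proved that its decision version is NP-complete. Theorem 1 concerns the extension to richer transducers proposed in their conclusion.

Sakoda and Sipser [15] asked for the cost of simulating non-deterministic automata by deterministic two-way automata. Exponential bounds were first obtained for restricted head movement [10, 17].

The closest work to ours is the preprint [13], which removes that restriction. It proves $4(s+2)^2\ge2^{\lfloor(h-2)/31\rfloor}$ for every $s$-state deterministic two-way automaton for one-way liveness on $h$ points. There, the source automaton is ambiguous, the alphabet grows with $h$, and the target has no pebbles. We take three tools from [13]: the use of Brauer diagrams, the reduction at an idempotent of least rank, and the division of a common support among nested idempotents.

The amplification step in [13] uses a chain of $t^2$ nested idempotent relations on $O(t)$ points. Unambiguous automata have no such chains for large $t$. In a trim unambiguous automaton, Boolean and integer matrix products agree, so distinct nested idempotents have distinct linear ranks. Lemmas 5 and 6 replace this step.

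The tour in Lemma 3 goes back to Sipser [16] and to Lange, McKenzie and Tapp [11]. Globerman and Harel [7] studied the succinctness of nested pebbles. The idea of defeating pebbles one at a time, by making their tests uninformative, comes from the hierarchy theorems for trees of Bojańczyk, Samuelides, Schwentick and Segoufin [3]. The commutator argument in Lemma 7 is standard group theory.

Raskin [14] and Göös, Kiefer and Yuan [8] showed that complementing an unambiguous automaton can cost superpolynomially many states. So totality is a real restriction on the source machine. Constructions of deterministic two-way machines from unambiguous ones appear in [4, 5].

Demaine, Eisenstat, Shallit and Wilson [6] compared the sizes of deterministic and non-deterministic automata that separate two words, and showed that the ratio is unbounded. Theorem 2(4) gives an exponential gap, with an unambiguous automaton on one side and a two-way automaton with a fixed number of nested pebbles on the other.

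## 10 Conclusions

Ranking by size is sensitive to the non-determinism of total f-NDMMs, even though these machines have a single accepting run on every input. Two examples can have a small explanation in this class, while every deterministic two-way explanation with a fixed number of nested pebbles is exponentially large. A synthesizer that moves to these richer deterministic models can therefore lose small solutions.

The proof gives no useful bound on the length of the examples, and the constant $c$ is very large. It does not cover pebbles that can be lifted from a distance. It shows that polynomial size requires $\Omega(\log n)$ pebbles in the worst case. We leave open whether $O(\log n)$ pebbles always suffice.

## A Proof of Lemma 1

(1) The edges of $\alpha f\beta$ come from disjoint paths. A path that uses no edge of $f\setminus g$ is also present in $\alpha g\beta$.

(2) Draw $f$ and $g$, restricted to their supports, as two boxes. To form $fg$ or $gf$, connect the boxes to each other and to the outer ports by wires.

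An index that lies in at most one support is wired in the same way in both products. An index that lies in both supports uses three wires. Every path of $fg$ that avoids the latter wires is also a path of $gf$. The paths are disjoint, which gives the bound.

(3) Cut each edge of $e$ that joins the two sides. This gives a factorization $e=\alpha\beta$ through $\operatorname{rk}e$ ports. Since $e=\alpha(\beta\alpha)\beta$, the diagram $\beta\alpha$ has full rank, so it is a permutation. Moreover,
$$(\beta\alpha)^3=\beta e^2\alpha=\beta e\alpha=(\beta\alpha)^2.$$
Hence $\beta\alpha=1$.

(4) Write $e=\alpha\beta$ as in item 3, and put $g=\beta f\alpha$. Then $g$ is idempotent and $f=\alpha g\beta$. So $\operatorname{rk}g=\operatorname{rk}f$, and item 1 gives $d(e,f)\le|\operatorname{supp}g|$.

Suppose that both ports with index $j$ lie on edges of $g$ that join the two sides. Say that left $j'$ is matched with right $j$, and left $j$ with right $j''$. In $g^2$, left $j'$ is matched with right $j''$. Since $g^2=g$, we get $j''=j$, so $j\notin\operatorname{supp}g$.

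Every index in the support therefore has a port that is matched within its own side. There are $2(\operatorname{rk}e-\operatorname{rk}g)$ such ports. ∎

## B Proof of Lemma 9

Choose a surjective decoding $\{0,1\}^b\to\Sigma$ with $b\ge1$ and $2^b=O(|\Sigma|)$. Choose an injective code $\Gamma\to\{0,1\}^{b'}$ with $2^{b'}=O(|\Gamma|)$, whose last bit indicates membership in $\Gamma_1$. Let $\mathrm{enc}(a)$ be a word that decodes to $a$, followed by $0^{b'}$.

The machine $A$ stores a state $\psi$ of $A'$ and works in rounds of $b+b'$ steps.

- In the first phase, it records $b$ input bits and outputs zeros. It decodes these bits to a letter $a$.
- In the second phase, it ignores the input and outputs $b'$ arbitrary bits, which it records. If they encode a letter $o$, it updates $\psi$ by the transition on $(a,o)$ and starts a new round. Otherwise it enters a rejecting sink.

A state in the first phase is accepting if $\psi$ is. A state in the second phase is accepting if its recorded output bits extend to the code of some $o$ such that $(a,o)$ leads from $\psi$ to an accepting state.

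This machine is deterministic on input/output pairs and has $O(|A'||\Sigma||\Gamma|)$ states.

Take any binary input, and let $u$ be the word of all letters decoded from it. The accepted outputs are exactly the encodings of the accepting runs of $A'$ on $u$, truncated or padded with zeros to the length of the input. There is exactly one such run, so $A$ is a total f-NDMM. On input $\mathrm{enc}(u)$, its last output bit is the last bit of the code of the last letter of $A'(u)$. ∎
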